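# A sharp regularization threshold for conditional expectation by compactification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compactification method of Das estimates a smoothed conditional expectation by regularized least squares over $M$ kernel sections. Its convergence theorem sends the regularization parameter $\epsilon$ to zero before $M$ grows. We determine how small $\epsilon$ can be, for the Gaussian Markov kernel, Matérn reproducing kernels and uniformly distributed data. The critical order of $\log(1/\epsilon)$ is $M^{1/(d+1)}(\log M)^{(d+2)/(d+1)}$ on a $d$-dimensional ball and $M^{1/(2d)}(\log M)^{3/2}$ on a cube. Below this order the method converges in RKHS norm under Das's range hypothesis, and on a ball it converges in $L^2$ without it. Above this order it diverges almost surely in $L^1$ for *every* nonzero continuous conditional expectation, even without noise. In particular, the convergence theorem does not hold as stated: its inner limit leaves an error of at least $\exp(cM^{1/d})$.

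*MSC 2020 classification*: 46E22, 62G05, 65J20, 41A17

*Keywords*: Markov kernel, RKHS, Tikhonov regularization, subsampling, Remez inequality

## 1 Introduction

A conditional expectation can be estimated by smoothing the responses and fitting a sum of kernel sections to the result. Das [1] proposed applying a compact Markov operator to both sides of this fitting problem. The method has three parameters: the sample size $N$, the number $M<N$ of sample points kept as centres, and a regularization parameter $\epsilon$. Theorem 2 of [1] asserts convergence when $N\to\infty$ and $\epsilon\to0$ first, and $M\to\infty$ afterwards. This would mean that $\epsilon$ can never be too small for a given $M$. We show that it can, and we find the scale at which this happens.

**Assumption 1.** The space $X=B^{d_1}\times\dots\times B^{d_r}\subset\mathbb R^d$ is a product of $r$ closed Euclidean unit balls, and $\mu$ is its uniform probability measure. We write $D=d+r$.

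**Assumption 2.** The pairs $(x_i,y_i)\in X\times\mathbb R$ are i.i.d., with $x_i\sim\mu$ and $\mathbb Ey_i^2<\infty$. The conditional expectation $\bar f(x)=\mathbb E(y_1\mid x_1=x)$ is continuous and not identically zero.

The behaviour of the method changes when $\log(1/\epsilon)$ is of order
$$T(M)=M^{1/D}(\log M)^{1+r/D}.\tag{1}$$

**Examples.** The exponents depend on the corners of $X$ as well as on its dimension.

1. On an interval, $T(M)=M^{1/2}(\log M)^{3/2}$.
2. On a disc, $T(M)=M^{1/3}(\log M)^{4/3}$.
3. On a square, $T(M)=M^{1/4}(\log M)^{3/2}$.

**Challenges.** A condition number estimate does not settle the question, for three reasons.

(i) *Fixed target.* Ill-conditioning shows that some right-hand side is amplified. Our target is fixed and real analytic.

(ii) *Typical centres.* The centres are random, so we cannot place them to cause failure.

(iii) *Logarithms.* The transition lies beyond the range covered by concentration bounds for Gram matrices.

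**Related work.** Seidman [2] showed, with a specially constructed operator and solution, that least squares projection can diverge for an ill-posed equation with exact data. See [3] for a general analysis. As noted in [4], Seidman's solution is rough. Here the operator and trial spaces are standard, and every nonzero target fails.

The usual sufficient conditions for Tikhonov regularization require $\sqrt\epsilon$ to dominate a discretization or sampling error [5]. Lê's recent consistency theorem for a related estimator of conditional expectation [6] is of this type. Such conditions give polynomial schedules, while (1) permits stretched-exponential ones and shows that these are the limit.

Our mechanism is related to the divergence of Newton–Cotes rules [7] and to the growth of polynomials bounded at nodes. Coppersmith and Rivlin [8] found the growth $\exp(\Theta(n^2/M))$ for degree $n$ and $M$ equispaced nodes. This underlies the one-dimensional impossibility theorems [9, 10]. For random nodes, [11] gives stability when $n^D\lesssim M/\log M$. On an interval, Xu and Zhang [12] obtain a lower bound with exponent $M^{-s}n^2/M$, with probability $1-O(M^{-s})$. Lemma 2 below gives matching almost sure exponents in every dimension.

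We borrow several ideas. The polynomial behaviour of Gaussian kernels is familiar from the flat limit [13]. Combining Bernstein's inequality with a local Remez inequality follows Kovrijkine [14]. Lifting a ball to a sphere and localizing with Fejér-type polynomials are standard devices [15].

**Outline.** Section 2 defines the estimator and states the main theorem, which is proved in Section 3. Section 4 gives the threshold for the matrix algorithm. Section 5 contains examples and conclusions, and Section 6 proves the lemmas.

## 2 The estimator

We write $\|\cdot\|_\alpha$ for the norm of $L^2(\alpha)$, $\|\cdot\|_1$ for that of $L^1(\mu)$, and $\|\cdot\|_\infty$ for the supremum norm.

**Kernel.** We use one Matérn kernel on each factor of $X$.

**Assumption 3.** $k(x,x')=\prod_j\kappa_j(x^{(j)}-x'^{(j)})$, where $\hat\kappa_j(\xi)=(1+\ell^2|\xi|^2)^{-s_j}$ on $\mathbb R^{d_j}$, with $\ell>0$ and integers $s_j>d_j/2$.

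This kernel is Lipschitz and strictly positive definite. Its RKHS $\mathcal H$ on $X$ contains all smooth functions. Put $K^\alpha\phi=\int k(\cdot,x)\phi(x)\,d\alpha(x)$, and let
$$L=\operatorname{vol}(X)\prod_j(1-\ell^2\Delta_j)^{s_j},$$
an operator of order $\sigma=2\sum s_j$. Then $LK^\mu v=v$ in the interior of $X$. For $\Phi\in C^\sigma(\mathbb R^d)$ supported in $X$,
$$K^\mu L\Phi=\Phi.\tag{2}$$

**Kernel smoothing.** Fix $\delta>0$ and let $G(x,x')=\exp(-|x-x'|^2/\delta)$. The Gaussian Markov operator, which is the default choice in [1], is
$$P^\alpha\psi(x)=\frac{\int G(x,\cdot)\psi\,d\alpha}{\int G(x,\cdot)\,d\alpha}.$$
As in [1], the target is the smoothed conditional expectation $g=P^\mu\bar f$. The formula defines a bounded real analytic function on $\mathbb R^d$. We put $w=Lg$.

**Sampling measures.** Let $\nu$ and $\alpha$ be the empirical measures of $x_1,\dots,x_M$ and $x_1,\dots,x_N$. Let
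$$g_N=\sum_{i\le N}y_iG(\cdot,x_i)\Big/\sum_{i\le N}G(\cdot,x_i).$$
We allow $N=\infty$, meaning $\alpha=\mu$ and $g_N=g$. The estimator is $\hat h=K^\nu\hat\phi$, where $\hat\phi$ is any minimizer of
$$\operatorname{res}(K^\nu\phi)^2+\epsilon\|\phi\|_\nu^2,\qquad \operatorname{res}(h):=\|P^\alpha(h-g_N)\|_\alpha.\tag{3}$$

**Range hypothesis.** RKHS convergence is claimed in [1] under the following condition. Our lower bounds hold with or without it.

**Assumption 4.** The target $g$ lies in $K^\mu L^2(\mu)$. Equivalently, $g=K^\mu w$ on $X$.

**Effective degree.** For $\epsilon\in[0,1]$ define $n_\epsilon\in[1,\infty]$ by $n_\epsilon\log n_\epsilon=\log(1/\epsilon)$. We shall see that (3) nearly matches the moments of $g$ up to a degree comparable to $n_\epsilon$. Set
$$\lambda(n)=(n^D/M)^{1/r},\qquad \Lambda=\min\{\lambda(n_\epsilon),\,M^{1/d}\}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $A,C_1,c_1>0$ such that, almost surely, the following hold for all large $M$, all $N\in[M^A,\infty]$ and all $\epsilon\in[0,1]$.*

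*(i) If $\Lambda\ge C_1\log M$, then $\|\hat h-g\|_1\ge\min\{e^{c_1\Lambda},N^{c_1}\}$.*

*(ii) If $\Lambda\le c_1\min\{M^{1/d},\log N\}$, then $\|\hat h-g\|_{\mathcal H}\le M^{C_1}e^{C_1\Lambda}$.*

*Moreover, along every sequence of such parameters with $M\to\infty$, $\epsilon\to0$ and $\Lambda\le c_1\log M$:*

*(iii) $\|\hat h-g\|_{\mathcal H}\to0$ if Assumption 4 holds.*

*(iv) $\|\hat h-g\|_\mu\to0$ if $r=1$.*

**Remark.** Parts (i) and (ii) match. For $N=\infty$ and $C_1\log M\le\Lambda\le c_1M^{1/d}$, the error is $\exp(\Theta(\Lambda))$ in every norm between $L^1$ and $\mathcal H$.

**Remark.** The lower bound is not specific to the penalty in (3). Proposition 7 applies to every combination of the $M$ kernel sections with a small residual.

**Remark.** The denominator of the outer operator $P^\alpha$ in (3) may also be computed with $\mu$, as in [1]. The proofs are unchanged.

## 3 The mechanism behind Theorem 1

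Constants $c,C$ depend only on $X,k,\delta,\bar f$ and may change between occurrences. Statements about the sample hold almost surely for all large $M$, uniformly in $n$, $\epsilon$ and $N\ge M^A$.

Let $\Pi_n$ denote the polynomials of total degree at most $n$. Put $\gamma(x)=e^{-|x|^2/\delta}$, $V_n=\gamma\Pi_n$, $\beta=1/(d+3)$, and
$$n_*=(M\log^rM)^{1/D},\qquad R_n=1+\lambda(n)+\sqrt{\lambda(n)\log M},\qquad \theta_n=e^{-n}+N^{-\beta}.$$
Note that $\lambda(n_*)=\log M$ and $\lambda(M^{1/d})=M^{1/d}$.

Call an integer $n$ *admissible* if
$$1/c_0\le n\le c_0M^{1/d},\qquad \lambda(n)\le c_0\log N.$$
Then $\lambda(n)\le c_0n$ and $\lambda(n)\le n^2M^{-1/d}$, so $R_n\le3\sqrt{c_0}\min\{n,\log N\}$ for large $M$. For any given $C$, taking $c_0$ small and $A$ large therefore ensures
$$n^Ce^{CR_n}\theta_n\le\tfrac12\quad\text{for all admissible }n.\tag{4}$$
We impose finitely many requirements of this kind, fixing $c_0$ first and then $A$.

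**Classical tools.** We use four known facts.

- **(F1)** For $q\in\Pi_n$, Markov's inequality $\|\nabla q\|\le Cn^2\|q\|$ holds in $C(X)$ and in $L^2(\mu)$ [16]. Also, the monomial coefficients of $q$ have absolute sum at most $C^n\|q\|_\infty$.
- **(F2)** If $E$ is a measurable subset of a convex body $B\subset\mathbb R^d$ and $q\in\Pi_n$, then $\sup_B|q|\le(4d\operatorname{vol}B/\operatorname{vol}E)^n\sup_E|q|$ [17].
- **(F3)** A function holomorphic and bounded by $1$ on a fixed complex neighbourhood of $X$ is within $Ce^{-cn}$ of $\Pi_n$ in $C^\sigma(X)$. This is the Bernstein–Walsh–Siciak theorem [18], applied on a smaller convex neighbourhood, together with Cauchy's estimates.
- **(F4)** For a class of sets of VC dimension $V$, the frequencies in $m\ge C_\eta V$ i.i.d. samples are all within $\eta$ of their probabilities, except with probability $Ce^{-c_\eta m}$ [19]. The sets $\{q>0\}$, $q\in\Pi_n$, have VC dimension at most $\dim\Pi_n$.

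The following six lemmas are proved in Section 6. Throughout, $h=\sum_{m\le M}a_mk(\cdot,x_m)$ and $|a|_1=\sum|a_m|$. The first lemma collects routine properties of the sample.

**Lemma 1.** *(a) $\|g_N-g\|_\infty\le N^{-\beta}$, and $|\int F\,d(\alpha-\mu)|\le N^{-\beta}\operatorname{Lip}F$ for all Lipschitz $F$.*

*(b) $|a|_1\le M^C\|h\|_1$ for every $h$.*

*(c) $|\int wu\,d(\mu-\nu)|\le M^{-1/(3D)}\|u\|_\mu$ for all $u\in\Pi_{n_*}$.*

*(d) For $1\le n\le n_*$, every ball of radius $1/n$ has $\nu$-measure at most $Cn^{-d}$.*

The next lemma says how small a polynomial can be at all the centres. It is the source of the exponent $\lambda$.

**Lemma 2.** *(a) For $q\in\Pi_n$ we have $\|q\|_\infty^2\le Cn^D\|q\|_\mu^2$. There is a constant $C_0$ such that, if $C_0R_n\le n\le M$, then also $\|q\|_\mu\le e^{CR_n}\|q\|_\nu$.*

*(b) If $n\le M^{1/d}$ and $\lambda(n)\ge C\log M$, there is $q\in\Pi_{n/20}$ with $\|q\|_\infty=1$ and $\max_{m\le M}|q(x_m)|\le e^{-c\lambda(n)}$.*

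Part (a) transfers to the image of $V_n$ under the kernel operator.

**Lemma 3.** *There is a constant $C_2$ with the following property. For admissible $n$ and $v\in V_n$, some $u\in\Pi_{C_2n}$ satisfies $\|K^\mu v-u\|_{C^\sigma(X)}\le e^{-n}\|v\|_\infty$. Moreover,*
$$n^{-C}\|v\|_\infty\le\|K^\mu v\|_\mu\le e^{CR_n}\|K^\alpha v\|_\nu .$$

The Markov operator enters through its relation to moments.

**Lemma 4.** *The operator $P^\mu$ is injective on $C(X)$. For admissible $n$:*

*(a) If $\psi\in C(X)$ is orthogonal to $V_n$ in $L^2(\alpha)$, then $\|P^\alpha\psi\|_\infty\le C^nn^{-n}\|\psi\|_\infty$.*

*(b) If $\operatorname{res}(h)\le n^{-n/3}$ and $v\in V_{n/4}$, then $|\int(h-g)v\,d\mu|\le n^C\theta_n(1+|a|_1)\|v\|_\infty$.*

The hypothesis $\bar f\not\equiv0$ is used only in the following lemma.

**Lemma 5.** *Every ball $B\subset X$ of radius $\rho$ satisfies $\int_Bw^2\,d\mu\ge c\rho^C$.*

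The last lemma is needed only for part (iv).

**Lemma 6.** *Let $r=1$ and $s=s_1$, and let $n\le n_*$ be admissible.*

*(a) $|\int gv\,d\mu|\le Cn^{2s-1/2}\|K^\mu v\|_\mu$ for $v\in V_n$.*

*(b) For every $\phi$, the $L^2(\mu)$ distance from $K^\nu\phi-g$ to $V_{n/4}$ is at most $Cn^{-2s}(1+\|\phi\|_\nu)$.*

We can now show that a very small residual forces a large error.

**Proposition 7.** *There is a constant $C_3$ such that, if $n$ is admissible and $\lambda(n)\ge C_3\log M$, then every $h$ with $\operatorname{res}(h)\le n^{-n/3}$ satisfies $\|h-g\|_1\ge e^{c\lambda(n)}$.*

*Proof.* Take $q$ from Lemma 2(b), and put
$$b(x)=\prod_j(1-|x^{(j)}|^2)_+^{\sigma+1},\qquad\Phi=bq^2w.$$
By (2) and integration by parts,
$$\int bq^2w^2\,d\mu=\sum_ma_m\Phi(x_m)-\int(h-g)L\Phi\,d\mu.\tag{5}$$
By (F1) and convexity, $|q|\ge1/2$ on a ball in $X$ of radius $cn^{-2}$ at distance at least $cn^{-2}$ from $\partial X$. By Lemma 5, the left side of (5) is at least $n^{-C}$. The sum on the right has modulus at most $Ce^{-c\lambda(n)}|a|_1$.

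On $X$, Leibniz's rule and (F1) give $L\Phi=\sum_{|\mathbf i|\le\sigma}q_{\mathbf i}\,\partial^{\mathbf i}w$, with $q_{\mathbf i}\in\Pi_{n/10+C}$ and $\|q_{\mathbf i}\|_\infty\le n^C$. Approximate each analytic function $\gamma^{-1}\partial^{\mathbf i}w$ from $\Pi_{n/8}$ using (F3). This produces $v\in V_{n/4}$ with
$$\|v\|_\infty\le n^C,\qquad\|L\Phi-v\|_\infty\le n^Ce^{-cn}.$$
Since $\|h-g\|_\infty\le C(1+|a|_1)$, Lemma 4(b) and (5) give
$$n^{-C}\le n^C\big(e^{-c\lambda(n)}+e^{-cn}+N^{-\beta}\big)(1+|a|_1).$$
As $\lambda(n)\le\min\{n,\log N\}$ and $n\le M$, we obtain $1+|a|_1\ge M^{-C}e^{c\lambda(n)}$. By Lemma 1(b), a bound of the same form holds for $1+\|h-g\|_1$. For large $C_3$ the power of $M$ is absorbed. ∎

**A comparison function.** Let $n$ be admissible, and let $\Xi$ be a linear functional on $V_n$ with $|\Xi(v)|\le B\|K^\mu v\|_\mu$. We have $\int vK^\nu\chi\,d\alpha=\langle\chi,K^\alpha v\rangle_\nu$. So Lemma 3 and the Riesz representation theorem give $\chi\in L^2(\nu)$ with
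$$\int vK^\nu\chi\,d\alpha=\Xi(v)\quad(v\in V_n),\qquad\|\chi\|_\nu\le e^{CR_n}B.\tag{6}$$
Call $\phi_0$ *matching* if $K^\nu\phi_0-g_N$ is orthogonal to $V_n$ in $L^2(\alpha)$. Taking $\Xi(v)=\int vg_N\,d\alpha$ gives a matching $\phi_0$ with
$$\|\phi_0\|_\nu\le n^Ce^{CR_n}\le e^n.\tag{7}$$
For any matching $\phi_0$, minimality in (3) and Lemma 4(a) give
$$\operatorname{res}(\hat h)^2+\epsilon\|\hat\phi\|_\nu^2\le(C^nn^{-2n}+\epsilon)(1+\|\phi_0\|_\nu^2).$$
Since $n\ge1/c_0$ is large, this has two consequences. The first uses $\epsilon\le n^{-n}$ and (7), and the second uses $\epsilon\ge(n+1)^{-n-1}$:
$$n\le n_\epsilon\ \Longrightarrow\ \operatorname{res}(\hat h)\le n^{-n/3},\tag{8}$$
$$n+1\ge n_\epsilon\ \Longrightarrow\ \|\hat\phi\|_\nu^2\le2(1+\|\phi_0\|_\nu^2).\tag{9}$$

**Proof of (i).** Let $n$ be the largest integer with $n\le\min\{n_\epsilon,c_0M^{1/d}\}$ and $\lambda(n)\le c_0\log N$. Then
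$$\lambda(n)\ge(c_0/2)^{D/r}\min\{\Lambda,\log N\}.$$
For large $A$ and $C_1$ this exceeds $C_3\log M$, and $n$ is admissible. Apply (8) and Proposition 7.

**Proof of (ii).** For small $c_1$, the integer $n=\max\{\lfloor n_\epsilon\rfloor,\lceil1/c_0\rceil\}$ is admissible, and $R_n\le C(\Lambda+\log M)$. Combine (7), (9) and $\|\hat h\|_{\mathcal H}\le C\|\hat\phi\|_\nu$.

**Proof of (iii).** Take $n=\lfloor n_\epsilon\rfloor$, which tends to infinity. For small $c_1$, this $n$ is eventually admissible, $C_2n\le n_*$, and $R_n\le1+2\sqrt{c_1}\log M$.

Let $\Xi(v)=\int v(g_N-K^\nu w)\,d\alpha$, and take $u$ from Lemma 3. By Assumption 4 and Lemma 1(a),
$$\Xi(v)=\int wu\,d(\mu-\nu)+O(n^C\theta_n\|v\|_\infty).$$
By Lemmas 1(c) and 3, we may use (6) with $B=M^{-1/(3D)}+n^C\theta_n$. For small $c_1$, (4) gives $\|\chi\|_\nu\le1$. The function $\phi_0=w+\chi$ is matching, so $\|\hat\phi\|_\nu\le C$ by (9).

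Thus $\hat h$ stays in a fixed multiple of the closed absolutely convex hull of $\{k(\cdot,x):x\in X\}$, which is compact in $\mathcal H$. By (8), $\operatorname{res}(\hat h)\to0$. By Lemma 1(a), every limit point $h_\infty$ satisfies $P^\mu(h_\infty-g)=0$. Injectivity gives $h_\infty=g$.

**Proof of (iv).** Take the same $n$. If $n\le M^{1/(2D)}$, then $R_n\le2$. Otherwise $R_n\le1+4D\sqrt{c_1}\log n$. In both cases $e^{CR_n}\le C'n^{1/4}$ for small $c_1$.

By Lemmas 6(a), 1(a) and 3, we may use (6) for $\Xi(v)=\int vg_N\,d\alpha$ with $B=Cn^{2s-1/2}$. Then (9) gives $\|\hat\phi\|_\nu\le Cn^{2s-1/4}$.

Let $v$ be the $L^2(\mu)$ projection of $\hat h-g$ onto $V_{n/4}$. Lemma 6(b) gives $\|\hat h-g-v\|_\mu\le Cn^{-1/4}$. The coefficients of $\hat h$ satisfy $|a|_1\le\|\hat\phi\|_\nu$. So (8) and Lemmas 4(b) and 2(a) give
$$\|v\|_\mu^2=\int(\hat h-g)v\,d\mu\le n^C\theta_n\|v\|_\mu.$$
For large $A$ we have $n^C\theta_n\to0$, and hence $\|\hat h-g\|_\mu\to0$. ∎

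## 4 The matrix algorithm

With the Gaussian Markov kernel, the procedure of [1] is as follows.

**Algorithm 1.**

- **Input.** Pairs $(x_i,y_i)$ for $i\le N$.
- **Parameters.** The kernel $k$, the bandwidth $\delta$, the number of centres $M<N$, and $\epsilon$.
- **Output.** The function $\hat h=\sum_{m\le M}a_mk(\cdot,x_m)$.
- **Steps.**
  1. Normalize the rows of $[G(x_i,x_j)]$ to get an $N\times N$ Markov matrix $\mathbf P$.
  2. Form the $N\times M$ matrix $\mathbf K=[k(x_i,x_m)]$.
  3. Choose $a$ to minimize $|\mathbf{PK}a-\mathbf P^2y|^2+NM\epsilon|a|^2$.

The factor $NM$ makes this agree with (3). Omitting it shifts $\log(1/\epsilon)$ by $\log(NM)$, which is $o(T(M))$ when $N$ is polynomial in $M$. It does not affect (10) below.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There are $c,C>0$ such that, almost surely, the following hold for all sequences $N_M\ge M^A$ and $\epsilon_M\to0$.*

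*(a) If $\log(1/\epsilon_M)\ge C\,T(M)$, then $\|\hat h-g\|_1\to\infty$.*

*(b) If $\log(1/\epsilon_M)\le c\,T(M)$, then $\hat h\to g$ in $\mathcal H$ under Assumption 4, and in $L^2(\mu)$ if $r=1$.*

*Also, almost surely, for all large $M$,*
$$\liminf_{N\to\infty,\ \epsilon\to0^+}\|\hat h-g\|_1\ge\exp(cM^{1/d}).\tag{10}$$

Theorem 2 is deduced from Theorem 1 in Section 6.7.

## 5 Examples

### 5.1 A quadratic on an interval

Let $X=[-1,1]$ and $k(x,x')=\frac12e^{-|x-x'|}$. Assumption 4 then says that $g'(\pm1)=\mp g(\pm1)$. For even $\bar f$ this is one linear condition, so some nonzero $\bar f(x)=b_0+b_2x^2$ satisfies it. Take the noiseless responses $y_i=\bar f(x_i)$.

The data are almost surely equidistributed, and all hypotheses of [1, Theorem 2] hold. That theorem asserts that the inner limit of the RKHS error tends to zero with $M$. By (10), it grows at least exponentially.

The proof in [1] uses a map from $L^2(\nu)$ to $L^2(\alpha)$ that commutes with restriction of continuous functions. Such a map exists when $d\nu/d\alpha$ is bounded away from zero, as assumed in [1, Theorem 1]. It does not exist for a proper subsample, because values at $M$ points do not determine values at $N$ points.

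### 5.2 Balls and cubes

On a ball, let $\bar f$ be radial. Then $u=g-K^\mu w$ is a radial analytic solution of $Lu=0$ in the interior. It is determined by the numbers $\Delta^ju(0)$ for $0\le j<s_1$. So Assumption 4 holds on a subspace of codimension at most $s_1$ among continuous radial functions.

Tensor products of such functions satisfy Assumption 4 on any $X$ in Assumption 1. Both sides of the threshold therefore occur for the same targets, in every dimension and for every smoothness in Assumption 3.

### 5.3 Conclusions

1. *Regularization.* Every schedule $\epsilon=M^{-p}$, $p>0$, is on the convergent side. The admissible order of $\log(1/\epsilon)$ extends to (1) and no further. We have not determined the constant.
2. *Smoothness.* A smoother Matérn kernel does not change the exponents in (1), and neither does a smoother $\bar f$.
3. *Scope.* We do not treat the diffusion kernel used in the experiments of [1], or sample sizes $N<M^A$. For $r>1$, convergence without Assumption 4 is also left open.

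## 6 Appendix

### 6.1 Proof of Lemma 1

(a) Partitioning $X$ by cubes of side $N^{-1/(d+2)}$ gives $\mathbb EW_1(\alpha,\mu)\le CN^{-1/(d+2)}$ for the Wasserstein distance. The bounded differences inequality and Borel–Cantelli give the Lipschitz bound.

The elements $\xi_i=y_iG(\cdot,x_i)$ of the RKHS of $G$ have finite second moment. Hence $\sum i^{-2/3}(\xi_i-\mathbb E\xi_i)$ converges almost surely. By Kronecker's lemma, their averages converge uniformly at rate $o(N^{-1/3})$. The same holds with $y_i$ replaced by $1$. This gives the bound on $g_N$.

(b) The probability that $x_m$ is within $m^{-3}$ of $\partial X$ or of an earlier point is $O(m^{-2})$. So for large $M$, the centres are $M^{-3}$-separated from each other and from $\partial X$. Let $\Phi$ be a bump function of radius $M^{-3}/2$ about $x_m$, with $\Phi(x_m)=1$. By (2), $|a_m|=|\int hL\Phi\,d\mu|\le CM^{3\sigma}\|h\|_1$.

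(c) Let $(u_j)$ be an $L^2(\mu)$-orthonormal basis of $\Pi_{n_*}$. Each $wu_j$ has variance at most $C$. By the deterministic inequality in Lemma 2(a), it is bounded by $C(M\log^rM)^{1/2}$. Bernstein's concentration inequality gives
$$\Big|\int wu_j\,d(\mu-\nu)\Big|\le M^{-1/2}\log^{r+1}M$$
except with probability $2\exp(-c\log^{3/2}M)$. There are $O(n_*^d)$ basis elements, and $n_*^d/M=M^{-r/D+o(1)}$. Apply a union bound, Borel–Cantelli and Cauchy–Schwarz.

(d) Apply Chernoff's bound to the cubes of a grid of side $1/n$, using $Mn^{-d}\ge M^{r/D-o(1)}$, and take a union bound. ∎

### 6.2 Proof of Lemma 2

Both parts use the Fejér polynomial
$$F_p(u)=\frac{1-\cos(p\arccos(1-u))}{p^2u}.$$
It has degree $p-1$, and on $[0,2]$ it satisfies
$$\max\{0,1-p^2u/6\}\le F_p(u)\le\min\{1,2/(p^2u)\}.\tag{11}$$
The lower bound holds because the second derivative of the $p$-th Chebyshev polynomial is bounded by $p^4/3$. Write $\lambda=\lambda(n)$.

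**(a)** *Lifting.* Let $\mathbb S=S^{d_1}\times\dots\times S^{d_r}$. Let $t_j$ be the last coordinate of the $j$-th sphere, and let $\pi:\mathbb S\to X$ delete these coordinates. The probability measure $\tilde\mu$ with density proportional to $\prod|t_j|$ projects to $\mu$. Lifting the centres with independent random signs gives an i.i.d. sample from $\tilde\mu$, with empirical measure $\tilde\nu$.

On a geodesic ball $B=B(z,\rho)$ with $\rho\le1$, we have $|t_j|\le|t_j(z)|+\rho$. The set where $|t_j|\le\eta(|t_j(z)|+\rho)$ fills a fraction $O(\eta)$ of $B$. Indeed, for small $\eta$ it is empty if $|t_j(z)|>2\rho$, and otherwise it lies within $O(\eta\rho)$ of $\{t_j=0\}$. Hence
$$\tilde\mu(B)\asymp\rho^d\prod_j(|t_j(z)|+\rho),\qquad\tilde\mu(E)\ge c\tilde\mu(B)\tag{12}$$
whenever $E$ fills at least half of $B$ in normal coordinates.

A polynomial $Q$ of degree $n$ in the ambient coordinates restricts, along a unit speed geodesic, to a bounded function of exponential type at most $n$. By Bernstein's inequality, its $J$-th derivative there is at most $n^J\|Q\|_\infty$. In particular, $|Q|\ge\frac12\|Q\|_\infty$ on a ball of radius $1/(2n)$. This ball has measure at least $cn^{-D}$, which proves the first claim.

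*Sampling in small balls.* Put $R=C_0R_n$, $\rho=R/n\le1$ and $J=\lceil64edR\rceil$. Fix a $1/(4n)$-net of $\mathbb S$ with $O(n^d)$ points. For $z$ in the net and $B=B(z,\rho)$, (12) gives
$$M\tilde\mu(B)\ge cR^d(R/\lambda)^r\ge c'C_0(R^d+\log M).$$
Here we used $R\ge C_0\lambda$ and $R^2\ge C_0^2\lambda\log M$.

Consider the subsets of $B$ given in normal coordinates by $\{S^2>t\}$, with $S\in\Pi_J$ and $t>0$. Their VC dimension is at most $CR^d$, with $C$ independent of $C_0$. Apply Chernoff's bound to the number of sample points in $B$, and (F4) to their conditional law. For large $C_0$, except with probability $O(M^{-d-3})$, every such set $E$ filling half of $B$ satisfies
$$\tilde\nu(E)\ge c\tilde\mu(B).\tag{13}$$
There are $O(M^{d+1})$ pairs $(n,z)$. So almost surely (13) holds for all of them once $M$ is large.

Now let $\deg Q\le2n$ and $\|Q\|_\infty=1$. Some net point $z$ has $|Q(z)|\ge1/2$. Let $S$ be the Taylor polynomial of $Q\circ\exp_z$ of degree $J-1$. On the ball of radius $\rho$,
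$$|Q\circ\exp_z-S|\le(2R)^J/J!\le(32d)^{-J}\le\tfrac14(8d)^{-J}.$$
By (F2), the set $\{|S|>\frac12(8d)^{-J}\}$ fills at least half of that ball. On this set $|Q\circ\exp_z|\ge\frac14(8d)^{-J}$.

Put $\omega(y)=\tilde\mu(B(y,1/n))$. By (12), $\omega\le C\tilde\mu(B)$ on $B$. So (13) and homogeneity give
$$\|Q\|_\infty^2\le e^{CR}\int Q^2\omega^{-1}\,d\tilde\nu\qquad(\deg Q\le2n).\tag{14}$$

*Localization.* For $q\in\Pi_n$ and any $z\in\mathbb S$, apply (14) to
$$Q(y)=q(\pi y)\,F_{\lceil n/D\rceil}(1-y\cdot z/r)^D.$$
Since $1-y\cdot z/r=|y-z|^2/(2r)$, (11) yields
$$q(\pi z)^2\le e^{CR}\int\frac{q(\pi y)^2}{\omega(y)\,(1+n\operatorname{dist}(y,z))^{4D}}\,d\tilde\nu(y).$$
By (12), $\tilde\mu(B(y,t/n))\le Ct^D\omega(y)$ for $t\ge1$. Summing over dyadic shells gives
$$\int(1+n\operatorname{dist}(y,z))^{-4D}\,d\tilde\mu(z)\le C\omega(y).$$
Integrating the previous inequality in $z$ proves (a).

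**(b)** Let $\tau(x)=1-\frac1r\sum_jx_1^{(j)}$. This affine function maps $X$ onto $[0,2]$ and vanishes at a single point $x^*\in X$. The cap $\Gamma_t=\{x\in X:\tau(x)\le t\}$ lies in a product of caps of height $rt$, so $\mu(\Gamma_t)\le Ct^{D/2}$.

Put $J=\lfloor\eta\lambda\rfloor$ and $p=\lfloor n/(40J)\rfloor$ for a small constant $\eta$. Since $\lambda\le n$, we have $p\ge n/(80J)$. The expected number of centres in $\Gamma_{100/p^2}$ is at most
$$CM(J/n)^D=CJ^d(J/\lambda)^r\le C\eta J^d.$$
Choose $\eta$ so that this is at most $J^d/(2\,d!)$. By Chernoff's bound, the actual number is less than $J^d/d!<\dim\Pi_J$, except with probability $e^{-cJ^d}\le M^{-3}$. Almost surely this holds for all relevant $n$ once $M$ is large.

Hence some nonzero $S\in\Pi_J$ vanishes at all centres in $\Gamma_{100/p^2}$. Normalize it so that $\max_{\Gamma_{1/p^2}}|S|=1$, and put $q_0=S\,F_p(\tau)^{2J}$. Then $\deg q_0\le2Jp\le n/20$. By (11), $\|q_0\|_\infty\ge(5/6)^{2J}\ge2^{-J}$.

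Suppose $\tau(x)=t/p^2$ with $t\ge100$. The first fraction $1/t$ of the segment from $x^*$ to $x$ lies in $\Gamma_{1/p^2}$. By (F2) in dimension one, $|S(x)|\le(4t)^J$, and so
$$|q_0(x)|\le(4t)^J(2/t)^{2J}\le0.16^J.$$
Thus $q=q_0/\|q_0\|_\infty$ has modulus at most $0.32^J\le e^{-J}$ at every centre. ∎

### 6.3 Proof of Lemma 3

First let $r=1$, so that $L$ is elliptic. Let $\mathcal B$ be the Banach space of bounded holomorphic functions on the polydisc of radius $2$. For $v\in\mathcal B$, the function $K^\mu v$ solves $LK^\mu v=v1_X$ on $\mathbb R^d$. It is analytic inside $X$ by elliptic regularity [20].

Near a boundary point, the Cauchy–Kovalevskaya theorem gives an analytic $u_0$ with $Lu_0=v$ and zero Cauchy data on $\partial X$. Then $K^\mu v-u_01_X$ is annihilated by $L$ near that point, so it is analytic there. Thus $K^\mu v|_X$ continues analytically across $\partial X$.

It follows that the closed, absolutely convex sets
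$$\{v\in\mathcal B:\ |\partial^{\mathbf i}K^\mu v|\le j^{|\mathbf i|+1}\,\mathbf i!\ \text{ in }\operatorname{int}X\text{ for all }\mathbf i\},\qquad j\in\mathbb N,$$
cover $\mathcal B$. By Baire's theorem, one of them contains a ball about $0$. So $K^\mu v|_X$ extends holomorphically to a fixed complex neighbourhood of $X$, with bound $C\|v\|_{\mathcal B}$.

For general $r$, the function $K^\mu(\gamma x^{\mathbf i})$ is a product of such functions, one for each ball. Summing over monomials with (F1), we find that for $v\in V_n$ the extension of $K^\mu v$ is bounded by $C^n\|v\|_\infty$. Now (F3) gives $u\in\Pi_{C_2n}$, for a large enough integer $C_2$.

Since $v=LK^\mu v$, (F1) and the first part of Lemma 2(a) give
$$\|v\|_\infty\le\|Lu\|_\infty+Ce^{-n}\|v\|_\infty\le n^C\|K^\mu v\|_\mu+n^Ce^{-n}\|v\|_\infty.$$
By (4) the last term can be absorbed, which proves the first inequality.

Next, $R_{C_2n}\le CR_n$, so for small $c_0$ the second part of Lemma 2(a) applies to $u$. Lemma 1(a) and (F1) give $\|K^\alpha v-K^\mu v\|_\infty\le Cn^2N^{-\beta}\|v\|_\infty$. Therefore
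$$\|K^\mu v\|_\mu\le e^{CR_n}\big(\|K^\alpha v\|_\nu+n^C\theta_n\|v\|_\infty\big).$$
The first inequality and (4) again let us absorb the last term. ∎

### 6.4 Proof of Lemma 4

Put $U(x)=\int e^{2x\cdot y/\delta}\gamma(y)\psi(y)\,d\alpha(y)$. On $X$, the function $P^\alpha\psi$ equals $U$ times a factor lying between two positive constants. The Taylor polynomial $U_n$ of $U$ at $0$ has coefficients
$$\frac{(2/\delta)^{|\mathbf i|}}{\mathbf i!}\int y^{\mathbf i}\gamma\psi\,d\alpha,\qquad|\mathbf i|\le n,$$
and $\|U-U_n\|_\infty\le C^nn^{-n}\|\psi\|_\infty$. This proves (a). If $P^\mu\psi=0$ on $X$, then all moments of $\gamma\psi$ vanish, so $\psi=0$.

For (b), Lemmas 2(a) and 1(a) give
$$\|U_n\|_\infty^2\le n^C\|U_n\|_\alpha^2+n^CN^{-\beta}\|U_n\|_\infty^2.$$
By (4), $\|U_n\|_\infty\le n^C\|U_n\|_\alpha$. Bound the coefficients of $U_n$ and of $v/\gamma$ by (F1), and use $\mathbf i!\le n^{n/4}$ for $|\mathbf i|\le n/4$. This gives
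$$\Big|\int\psi v\,d\alpha\Big|\le C^nn^{n/4}\big(\|P^\alpha\psi\|_\alpha+n^{-n}\|\psi\|_\infty\big)\|v\|_\infty.$$
For $\psi=h-g_N$ and small $c_0$, the right side is at most $e^{-n}(1+|a|_1)\|v\|_\infty$. Finally, replace $g_N$ by $g$ and $\alpha$ by $\mu$, using Lemma 1(a) and
$$\operatorname{Lip}((h-g)v)\le Cn^2(1+|a|_1)\|v\|_\infty.\qquad∎$$

### 6.5 Proof of Lemma 5

Suppose $w\equiv0$ on $\mathbb R^d$. The function $g$ is bounded and the symbol of $L$ is bounded away from zero, so the Fourier transform gives $g=0$. Injectivity of $P^\mu$ then gives $\bar f=0$, a contradiction.

Thus the analytic function $w$ vanishes to finite order at each point. By compactness, there is $j$ with $\sum_{|\mathbf i|\le j}|\partial^{\mathbf i}w|\ge c$ on $X$. The Taylor polynomial of degree $j$ at the centre of $B$ has root mean square at least $c\rho^j$ on $B$, while the remainder is $O(\rho^{j+1})$. This proves the claim for small $\rho$. For larger $\rho$, pass to a smaller concentric ball. ∎

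### 6.6 Proof of Lemma 6

We use standard facts on Sobolev spaces and elliptic boundary problems [21].

(a) Extend $g|_X$ to $g_0\in H^s(\mathbb R^d)$ by solving the Dirichlet problem $Lg_0=0$ outside $X$. By boundary regularity, the derivatives of $g_0$ of order $s$ are in $H^1$ on each side of $\partial X$. Multiplication by $1_X$ is bounded on $H^{1/4}$, so $g_0\in H^{s+1/4}(\mathbb R^d)$.

Hence $Lg_0\in H^{-s+1/4}(\mathbb R^d)$ is supported in $X$, and it defines a bounded functional on $H^{s-1/4}(X)$. Since $LK^\mu v=v1_X$,
$$\Big|\int gv\,d\mu\Big|=\frac{|\langle Lg_0,K^\mu v\rangle|}{\operatorname{vol}X}\le C\|K^\mu v\|_{H^{s-1/4}(X)}.$$
Lemma 3 and the $L^2$ Markov inequality give $\|K^\mu v\|_{H^s(X)}\le Cn^{2s}\|K^\mu v\|_\mu$. Interpolation with $L^2$ proves (a).

(b) For $t\ge n$, let $\zeta_t$ be the uniform density on the ball of radius $1/t$ about $0$. By Cauchy–Schwarz and Lemma 1(d),
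$$\|\zeta_t*(\phi\nu)\|_{L^2}^2\le\|\zeta_t*\nu\|_\infty\|\phi\|_\nu^2\le C(t/n)^d\|\phi\|_\nu^2.$$
Since $\hat\zeta_t(\xi)\ge\cos1$ for $|\xi|\le t$, we obtain
$$\int_{|\xi|\le t}|\widehat{\phi\nu}|^2\,d\xi\le C(t/n)^d\|\phi\|_\nu^2.$$
Split $K^\nu\phi=\kappa_1*(\phi\nu)$ into the part $h_1$ with frequencies $|\xi|\le n$ and the remainder $h_2$. Then $\|h_1\|_{H^{2s}}\le C\|\phi\|_\nu$. Since $4s>d$,
$$\|h_2\|_{L^2}^2\le C\sum_{j\ge0}(2^jn)^{-4s}2^{jd}\|\phi\|_\nu^2\le Cn^{-4s}\|\phi\|_\nu^2.$$
Jackson's estimate states that $\operatorname{dist}_{L^2(X)}(F,\Pi_{n/4})\le Cn^{-2s}\|F\|_{H^{2s}(X)}$. Applying it to $F=(h_1-g)/\gamma$ proves (b). ∎

### 6.7 Proof of Theorem 2

With $a_m=\phi(x_m)/M$, the objective in Algorithm 1 is $N$ times (3). For fixed $t>0$,
$$\lambda(tn_*)=t^{D/r}\log M,\qquad tn_*\log(tn_*)\sim t\,T(M)/D.$$
So for large $C$, the hypothesis of (a) gives $\Lambda\ge C_1\log M$, and Theorem 1(i) applies. For small $c$, the hypothesis of (b) gives $\Lambda\le c_1\log M$, and Theorem 1(iii) and (iv) apply.

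Finally, for fixed large $M$ and all small $\epsilon$, we have $\Lambda=M^{1/d}$. Letting $N\to\infty$ in Theorem 1(i) gives (10). ∎
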